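\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{Ass}{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\begin{frontmatter}
\title{Out-of-Bag Residuals: A Short Proof of Consistent Variance Estimation with Finite Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parametric prediction intervals for the Random Forest need an estimate of the residual variance. The main theorem of Ramosaj (2021) states that the mean squared Out-of-Bag residual of a forest with $M$ trees is $L_1$-consistent, bounds its finite-$M$ bias, and asserts the consistency of a corrected estimator. A short, self-contained proof is given here. All three claims are derived from one elementary inequality, without using a consistency theorem for the infinite-forest variance estimator. The proof removes the Gaussian assumption for the corrected estimator and allows $M$ to grow jointly with the sample size. The bias bound is false as originally printed. It is proved in amended form, and a counterexample is given for each point that is amended.
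\end{abstract}
\end{frontmatter}

\section{Introduction}

The Random Forest \cite{breiman2001} comes with a built-in measure of its accuracy, since every observation can be predicted by those trees that were grown without it. These Out-of-Bag (OOB) predictions have been used to estimate the residual variance in \cite{mendez2011} and \cite{rp2019}, and to build prediction intervals in \cite{zhang2019}, \cite{ramosaj2021} and \cite{wang2023}. In \cite{rp2019}, for example, the authors treated the sample variance of the OOB residuals of an infinite forest. Theorem 1 of \cite{ramosaj2021} passes to a finite number $M$ of trees and is the basis of the parametric intervals proposed there.

Three ingredients lie behind that theorem: an almost sure limit for averages over a random number of OOB trees, the consistency theorem of \cite{rp2019}, whose proof expands the sample variance term by term, and the risk bound for finite forests in \cite[Theorem 3.3]{scornet2016}.\footnote{This description rests on the main text and the reference lists of \cite{ramosaj2021}, and on \cite{rp2019} and \cite{scornet2016}. The text of the supplement of \cite{ramosaj2021} was not available for comparison.} Related results have appeared since. In \cite[Proposition 1]{benard2022}, the OOB error is shown to approach the error of the forest at rate $1/M$ for a fixed sample size. In \cite{soloff2023}, it is proved that bagged predictors react little to the removal of an observation, and this is applied to forests with unbounded responses in \cite{wang2023}.

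This work replaces the three ingredients by a single inequality. It bounds the increase in mean squared distance to a target when the infinite OOB prediction is exchanged for the finite one. Taking the infinite prediction as the target identifies the limit in $M$. Taking the regression function gives consistency, and taking the response gives the bias bound. No almost sure limit, interchange of limit and expectation, or cross term between different residuals occurs. The tools themselves are known. The conditional bias--variance decomposition and the bound of a tree by the largest response are used in \cite{scornet2016}, and the binomial number of OOB trees in \cite{rp2019} and \cite{benard2022}. The inverse binomial moment is that of \cite[Lemma 4.1]{gyorfi2002}, and the Gaussian maximum is handled by the usual exponential moment argument \cite[Section 2.5]{blm2013}.

Section \ref{Sec:Model} fixes the model. Section \ref{Sec:RF} describes the forest, states the theorem and compares it with the wording in \cite{ramosaj2021}. All proofs are in the Supplement at the end, where Section \ref{Sec:Proof} alone contains the complete proof of the theorem.

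\section{Model Framework}\label{Sec:Model}

Let $\D_n=\{(\X_i,Y_i): i=1,\dots,n\}$, $n\ge2$, be an iid sample from the model
\begin{align}\label{Model}
Y_i=m(\X_i)+\epsilon_i,\qquad \E[\epsilon_i]=0,\qquad \Var(\epsilon_i)=\sigma^2\in(0,\infty),
\end{align}
with errors independent of the covariates $\X_i\in\mathbb{R}^p$. An independent copy of $\X_1$ is denoted by $\X_0$. Write $\|U\|=\E[U^2]^{1/2}$ and $k\vee1=\max(k,1)$. The notation $(n,M)\stackrel{seq}{\to}\infty$ stands for $\lim_{n\to\infty}\lim_{M\to\infty}$.

\section{Random Forest Regression}\label{Sec:RF}

A tree $T(\cdot\,;\Theta)$ is grown on a bag of $a_n\le n$ observations, drawn uniformly with or without replacement, and has at most $t_n$ leaves. The variable $\Theta$ is independent of the data and consists of the bag and an independent seed for the feature selection. Since a tree predicts an average of in-bag responses, $|T|$ is at most the largest in-bag $|Y_j|$. Nothing else about the tree construction is needed for the theorem. With $\E_\Theta$ denoting expectation over $\Theta$ alone, the infinite forest is $m_{n,\infty}(\x)=\E_\Theta[T(\x;\Theta)]$.

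Let $I_i$ indicate that observation $i$ is not in the bag. This event has probability
\[
q_n=(1-1/n)^{a_n}\quad\text{with replacement},\qquad q_n=1-a_n/n\quad\text{without replacement}.
\]
OOB predictions exist only if $q_n>0$, which is assumed throughout. Among $M$ independently randomized trees, let $N_i$ be the number that omit observation $i$. The finite OOB prediction $\hmu_i=m^{OOB}_{n,M}(\X_i)$ is the average of these $N_i$ trees at $\X_i$, an empty average being $0$. The infinite OOB prediction is
\[
\mu_i=m^{OOB}_{n,\infty}(\X_i)=\E_\Theta[T(\X_i;\Theta)\mid I_i=1].
\]
That $\mu_i$ is the limit of $\hmu_i$ will be part of the proof.

The definition in \cite{ramosaj2021} can also be read as averaging $M$ OOB trees for each $i$, so that $N_i=M$. Both readings are covered by writing
\[
N_i\sim \mathrm{Bin}(M,q),\qquad
q=\begin{cases} q_n&\text{if $M$ counts all trees},\\ 1&\text{if $M$ counts the OOB trees of each observation}.\end{cases}
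\]

\subsection{Consistent Residual Variance Estimators}

The estimators under study are
\begin{align*}
\hs^2_{n,M}&=\frac1n\sum_{i=1}^n(Y_i-\hmu_i)^2,\qquad\qquad \hs^2_{n,\infty}=\frac1n\sum_{i=1}^n(Y_i-\mu_i)^2,\\
\hs^2_{n,Mcorrect}&=\Big|\hs^2_{n,M}-\frac8M\Big(\max_{1\le i\le n}\hmu_i^{\,2}+\hs^2_{n,M}(1+4\log n)\Big)\Big|.
\end{align*}
The conditions are those of \cite{ramosaj2021}.

\begin{Ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The covariates have support $[0,1]^p$.
\item $K:=\|m\|_\infty<\infty$.
\item The errors are Gaussian.
\item The infinite forest is $L_2$-consistent: $\|m_{n,\infty}(\X_0)-m(\X_0)\|\to0$.
\end{enumerate}
\end{Ass}

Given $I_i=1$, the bag is a uniform draw from the other $n-1$ observations. Thus $\mu_i$ is an infinite forest trained on $n-1$ observations and evaluated at an independent point, and its risk does not depend on $i$. In \cite[proofs of Lemma 1 and Corollary 1]{rp2019}, on which \cite{ramosaj2021} relies, this forest is identified with $m_{n-1,\infty}$. The same convention is adopted here, so that (A4) reads
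\begin{align}\label{rn}
r_n:=\|\mu_i-m(\X_i)\|^2\longrightarrow0 .
\end{align}
Remark \ref{Rem:A4} shows that the convention can be dispensed with for the usual resampling schemes.

\begin{theorem}\label{Main}
Consider model \eqref{Model} under (A1), (A2) and (A4).
\begin{enumerate}[(i)]
\item $\hs^2_{n,M}\to\sigma^2$ in $L_1$ as $(n,M)\stackrel{seq}{\to}\infty$.
\item $\hs^2_{n,Mcorrect}\to\sigma^2$ in $L_1$ as $(n,M)\stackrel{seq}{\to}\infty$.
\item If (A3) holds as well, then for all $n\ge2$ and $M\ge1$,
\begin{align}\label{Bias}
\E[\hs^2_{n,M}-\hs^2_{n,\infty}]\le\frac{C}{M}\big(K^2+\sigma^2(1+4\log n)\big)
\end{align}
with $C=\frac32(2/q-1)$. If $M$ counts OOB trees, this is $C=3/2<8$. If $M$ counts all trees, one may take $C=8$ for sampling with replacement, and also for sampling without replacement when $a_n\le 13n/19$.
\end{enumerate}
\end{theorem}

The proof is non-asymptotic, so the two limits need not be taken one after the other.

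\begin{corollary}\label{Joint}
Under (A1)--(A4), let $M=M_n$ satisfy $qM_n/\log n\to\infty$. Then $\hs^2_{n,M}$, $\hs^2_{n,Mcorrect}$ and all their convex combinations converge to $\sigma^2$ in $L_1$ as $n\to\infty$.
\end{corollary}

\begin{remark}\label{Rem:Amend}
Parts (i) and (ii) are the consistency claims of \cite[Theorem 1]{ramosaj2021}, where (ii) additionally assumes (A3). Part (iii) differs from the printed bound in three respects. Section \ref{Sec:Counter} shows that the printed version fails in each of them.
\begin{enumerate}[(a)]
\item The printed bound has $K$ in place of $K^2$. The square is present in \cite[Theorem 3.3]{scornet2016} and in the corrected estimator.
\item The symbol $\hs^2_{n,\infty}$ is taken to mean the limit of $\hs^2_{n,M}$, as befits a finite-$M$ bias. It is introduced in \cite{ramosaj2021} for the centered sample variance of the residuals $Y_i-\mu_i$.
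\item If $M$ counts all trees and sampling is without replacement, no absolute constant $C$ works for all $a_n<n$. For $a_n>13n/19$, the constant $8$ is therefore replaced by $\frac32(2/q_n-1)$. The threshold $13/19\approx0.684$ is not claimed to be optimal.
\end{enumerate}
\end{remark}

\begin{remark}\label{Rem:A4}
The convention behind \eqref{rn} ignores a shift of index, because the OOB forest uses the tuning parameters belonging to $n$ rather than $n-1$. Suppose that (A4) is granted only for the unshifted forest. Proposition \ref{Shift} shows that \eqref{rn} still follows for sampling with replacement, and for sampling without replacement if $\limsup a_n/n<1$. Under (A2) and (A3), $(n-a_n)/\log n\to\infty$ is enough. For larger subsamples, the identification remains an assumption, here as in \cite{rp2019} and \cite{ramosaj2021}. Condition \eqref{rn} itself is necessary for (i), since $\E[\hs^2_{n,\infty}]=\sigma^2+r_n$.
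\end{remark}

\section{Conclusions}

An OOB residual differs from the true error by the estimation error of the forest, and using finitely many trees adds at most a term of order $1/(qM)$ to the mean square of that difference. This accounts for the consistency of both estimators and for the finite-$M$ bias. Assumption (A1) is never used, and for consistency (A2) can be weakened to $\E[m(\X_1)^2]<\infty$. The argument applies to every bagged learner whose absolute predictions are bounded by the largest absolute in-bag response.

\section*{Supplement}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{Main}}\label{Sec:Proof}

Put
\[
B_i=\max_{j\ne i}|Y_j|,\qquad b_n=\E[B_i^2]\le n\,\E[Y_1^2]<\infty,\qquad \eta=\Big(\frac2q-1\Big)\frac{b_n}{M}.
\]
For fixed $n$, one has $\eta\to0$ as $M\to\infty$.

\begin{lemma}\label{Key}
For each of the targets $Z=\mu_i$, $Z=m(\X_i)$ and $Z=Y_i$,
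\[
\|Z-\hmu_i\|^2\le\|Z-\mu_i\|^2+\eta .
\]
\end{lemma}

\begin{proof}
Each target is a function of $\D_n$ with $\E[Z^2]\le b_n$, because $|\mu_i|\le B_i$ and $\E[m(\X_i)^2]\le\E[Y_i^2]\le b_n$. Condition on $\D_n$ and on which trees omit observation $i$. If $N_i=k\ge1$, then $\hmu_i$ is the average of $k$ independent variables with mean $\mu_i$ and absolute value at most $B_i$. As $N_i$ is independent of $\D_n$, it follows that
\[
\E[(Z-\hmu_i)^2\mid N_i=k]\le\|Z-\mu_i\|^2+\frac{b_n}{k\vee1}.
\]
This also holds for $k=0$, where the left side is $\E[Z^2]$. To average over $k$, use
\[
\frac{M}{k\vee1}\le1+\frac{2(M-k)}{k+1}=\frac{2(M+1)}{k+1}-1
\]
and
\[
\E\Big[\frac{M+1}{N_i+1}\Big]=\sum_{k=0}^M\binom{M+1}{k+1}q^k(1-q)^{M-k}\le\frac1q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
(i) By the Cauchy--Schwarz inequality,
\begin{align}\label{CS}
\E|U^2-V^2|\le2\|V\|\,\|U-V\|+\|U-V\|^2 .
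\end{align}
The target $Z=\mu_i$ gives $\|\hmu_i-\mu_i\|^2\le\eta$. By \eqref{CS}, $\hs^2_{n,M}\to\hs^2_{n,\infty}$ in $L_1$ as $M\to\infty$, so the inner limit exists. The target $Z=m(\X_i)$ gives $\|(Y_i-\hmu_i)-\epsilon_i\|^2\le r_n+\eta$. Applying \eqref{CS} with $U=Y_i-\hmu_i$ and $V=\epsilon_i$ and averaging over $i$ yields
\begin{align}\label{L1}
\E|\hs^2_{n,M}-\sigma^2|\le2\sigma\sqrt{r_n+\eta}+r_n+\eta+\E\Big|\frac1n\sum_{i=1}^n\epsilon_i^2-\sigma^2\Big|.
\end{align}
Let $M\to\infty$ and then $n\to\infty$. The right side tends to $0$ by \eqref{rn} and the $L_1$ law of large numbers for the iid integrable variables $\epsilon_i^2$.

(ii) For $u,w\ge0$ one has $\big||u-w|-u\big|\le w$. Since $\max_i\hmu_i^{\,2}\le B_1^2+B_2^2$,
\begin{align}\label{Corr}
\E|\hs^2_{n,Mcorrect}-\hs^2_{n,M}|\le\frac8M\big(2b_n+(1+4\log n)\,\E[\hs^2_{n,M}]\big).
\end{align}
By \eqref{L1}, $\E[\hs^2_{n,M}]$ is bounded in $M$. Hence \eqref{Corr} tends to $0$ as $M\to\infty$, and (ii) follows from (i).

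(iii) The target $Z=Y_i$ gives $\E[\hs^2_{n,M}-\hs^2_{n,\infty}]\le\eta$, so it remains to bound $b_n$. For $\gamma>1$ and $s=(\gamma-1)/(2\gamma\sigma^2)$, a Gaussian integral gives $\E[e^{sY_j^2}\mid\X_j]=\sqrt\gamma\,e^{s\gamma m(\X_j)^2}$. By Jensen's inequality,
\[
e^{sb_n}\le\E[e^{sB_1^2}]\le\sum_{j\ne1}\E[e^{sY_j^2}]\le(n-1)\sqrt\gamma\,e^{s\gamma K^2}.
\]
Taking logarithms and using $\log\gamma\le\gamma-1$,
\begin{align}\label{Gauss}
b_n\le\gamma\Big(K^2+\sigma^2+\frac{2\sigma^2}{\gamma-1}\log(n-1)\Big).
\end{align}
Thus \eqref{Bias} holds with $C=\gamma(2/q-1)$ whenever $\log(n-1)\le2(\gamma-1)\log n$, and in particular for $\gamma=3/2$.

This choice gives $C\le8$ if $q\ge6/19$. Without replacement, $q_n\ge 6/19$ means $a_n\le13n/19$. With replacement, $q_n\ge(1-1/n)^n\ge81/256>6/19$ for $n\ge4$. For $n=3$, use $q_3\ge8/27$ and $\gamma=4/3$ to get $C\le23/3$. For $n=2$, use $q_2\ge1/4$ and $\gamma=8/7$ to get $C\le8$.
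\end{proof}

\begin{proof}[Proof of Corollary \ref{Joint}]
By \eqref{Gauss}, $b_n=O(\log n)$. Hence $\eta\to0$, and the right sides of \eqref{L1} and \eqref{Corr} tend to $0$.
\end{proof}

\section{The Shift of Index in (A4)}\label{Sec:Shift}

This section justifies Remark \ref{Rem:A4}. The argument is the stability argument of \cite{soloff2023}, with the largest response as a bound as in \cite{wang2023}.

\begin{proposition}\label{Shift}
Let $\E[Y_1^2]<\infty$, and let $m_{n,\infty}$ and $\mu_i$ use the same tuning parameters. Then $b_n=o(n)$ and
\[
\sqrt{r_n}\le\|m_{n,\infty}(\X_0)-m(\X_0)\|+\sqrt{\frac{2b_n}{nq_n}} .
\]
\end{proposition}

\begin{proof}
The first claim follows from $b_n\le u+n\,\E[Y_1^2\mathbf 1\{Y_1^2>u\}]$, valid for every $u>0$. For the second, fix $\D_n$ and $\X_0$, write $T=T(\X_0;\Theta)$, and set
\[
d_i=\E_\Theta[T\mid I_i=1]-\E_\Theta[T]=\Cov_\Theta(T,I_i)/q_n,\qquad W=\sum_i d_iI_i .
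\]
For $i\neq j$, the value $\rho=\E[I_iI_j]$ equals $(1-2/n)^{a_n}$ with replacement and $q_n(n-a_n-1)/(n-1)$ without. In both cases $0\le\rho\le q_n^2$, so
\[
\Var_\Theta(W)=(q_n-\rho)\sum_id_i^2+(\rho-q_n^2)\Big(\sum_id_i\Big)^2\le q_n\sum_id_i^2=\Cov_\Theta(T,W).
\]
The Cauchy--Schwarz inequality now gives $q_n\sum_id_i^2\le\Var_\Theta(T)\le B_1^2+B_2^2$. By symmetry, $\|d_1\|^2\le2b_n/(nq_n)$. Finally, $m_{n,\infty}(\X_0)+d_1$ is the forest without observation $1$, evaluated at $\X_0$. Its risk is $r_n$, and the triangle inequality completes the proof.
\end{proof}

The last term in the proposition tends to $0$ if $\liminf q_n>0$. By \eqref{Gauss}, it also does so under (A2) and (A3) if $nq_n/\log n\to\infty$. These are the cases listed in Remark \ref{Rem:A4}.

\section{Counterexamples to the Printed Bias Bound}\label{Sec:Counter}

This section justifies Remark \ref{Rem:Amend}. The examples use CART trees, sampling without replacement, uniform covariates on $[0,1]^p$, Gaussian errors and a continuous additive $m$. In this setting, \cite[Theorem 1]{sbv2015} gives (A4) whenever $a_n\to\infty$, $t_n\to\infty$ and $t_n(\log a_n)^9/a_n\to0$, conditions that are unaffected by a shift of index. Each example needs its stated tuning parameters at only one sample size, so all are compatible with (A1)--(A4).

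Let $v_n=\E[\Var_\Theta(T(\X_1;\Theta)\mid I_1=1)]$. For fixed $n$, the conditioning in Lemma \ref{Key} shows that the bias equals $v_n\E[\mathbf 1\{N_1\ge1\}/(N_1\vee1)]+O((1-q)^M)$. The value given to an empty average affects only the remainder. Since $N_1/M\to q$, Fatou's lemma gives
\begin{align}\label{Lower}
\liminf_{M\to\infty}M\,\E[\hs^2_{n,M}-\hs^2_{n,\infty}]\ge v_n/q .
\end{align}

\medskip\noindent\textbf{(a) The square.}
Take $p=1$, $m(x)=Kx$, $n=3$ and $a_3=1$. A tree omitting observation $1$ predicts $Y_2$ or $Y_3$ with equal probability, so $v_3=\Var(Y_1)/2\ge K^2/24$. For large $K$, \eqref{Lower} contradicts the printed bound, which is linear in $K$.

\medskip\noindent\textbf{(b) The centering.}
Take $p=1$, $m(x)=x^2$ and $a_n=t_n=2$. A tree cuts midway between its two in-bag covariates $U<V$, so
\[
\E[\mu_i]=\E\Big[U^2\,\frac{U+V}2+V^2\Big(1-\frac{U+V}2\Big)\Big]=\frac{19}{60}.
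\]
The residuals $e_i=Y_i-\mu_i$ therefore have mean $1/60$. Moreover, $\E[\mu_i^2]\le2\E[Y_1^2]$ and hence $\E[e_i^2]\le6\E[Y_1^2]$. Their sample variance $s_n^2=\frac1{n-1}\sum_i(e_i-\bar e)^2$ satisfies
\[
\lim_{M\to\infty}\E[\hs^2_{n,M}-s_n^2]=\frac{n\E[\bar e^{\,2}]-\E[e_1^2]}{n-1}\ge\frac{n/3600-6\E[Y_1^2]}{n-1}.
\]
For a large fixed $n$ this is positive, so no bound of order $1/M$ holds with $s_n^2$ in place of $\hs^2_{n,\infty}$.

\medskip\noindent\textbf{(c) The subsample size.}
Take $p=2$, $m(\x)=x^{(1)}$, $t_n=2$ and $a_n=n-1$, with one candidate direction per split. Let $M$ count all trees, so that $q=1/n$. A tree omitting observation $1$ is, with probability $1/2$ each, one of the two stumps $g_1(x^{(1)})$ and $g_2(x^{(2)})$ fitted to the other observations. Let $z$ be the cut of $g_1$ and $\Delta$ its jump. The coordinates of $\X_1$ are independent of each other and of the stumps, so
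\[
v_n=\tfrac14\,\E\big[(g_1(X_1^{(1)})-g_2(X_1^{(2)}))^2\big]\ge\tfrac14\,\E[z(1-z)\Delta^2].
\]
CART maximizes $F(z)(1-F(z))\Delta^2$ over the cuts, where $F$ is the empirical distribution function of the first coordinate in the bag. At the cut $1/2$, this criterion tends to $1/16$ in probability. Replacing $F(z)$ by $z$ changes it, uniformly over the cuts, by at most $4B_1^2\sup_{z\in[0,1]}|F(z)-z|=O_{\mathbb P}(n^{-1/2}\log n)$. Hence $\liminf_n v_n\ge1/64$. The right side of \eqref{Lower} thus grows at least linearly in $n$, whereas \eqref{Bias} with an absolute constant $C$ would bound it by $O(\log n)$.

\end{document}
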